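# Ordered resolution and one-sided treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calì and Razgon showed that small one-sided treewidth is sufficient for an unsatisfiable CNF to have a short regular resolution. We ask whether there is a proof system for which it is also necessary. We show that ordered (Davis–Putnam) resolution is such a system, in the following worst-case sense. Fix a connected incidence graph of one-sided treewidth $k\ge1$ and give each vertex a block of $q$ variables. Allow arbitrary clauses over two adjacent blocks, and up to $\sqrt q$ further clauses over the closed neighbourhood of each clause vertex. As $q\to\infty$, the hardest unsatisfiable CNFs of this form have ordered resolution size $2^{(k+1+o(1))q}$.

We also construct CNFs with $n$ variables and clauses, consisting of a 4-CNF of primal treewidth at most $k$ and *one* additional clause, that require ordered resolution of size $n^{\Omega(k)}$. Hence ordered resolution is not FPT parameterized by the incidence treewidth.

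## 1 Introduction

An unsatisfiable CNF has a resolution proof of size FPT in its *primal* treewidth, and the Davis–Putnam procedure finds one [9, 18]. Several papers have sought the same bound for the *incidence* treewidth. Imanishi [13] obtained it for the incidence pathwidth. Calì and Razgon [6] generalized both results by introducing the *one-sided treewidth*, defined by rooted incidence tree decompositions in which the bags of every clause form a directed path. They also showed that regular resolution stays FPT after the addition of a bounded number of arbitrary clauses. Recently, Cai and Li [4] obtained FPT-sized resolution for a weighted incidence treewidth that never exceeds the one-sided treewidth.

Thus both regular and general resolution reach beyond one-sidedness, which may look like a mere convenience of one dynamic programming argument. In this paper we ask: *is there a proof system whose complexity the one-sided treewidth actually measures?* We show that *ordered* resolution, the system underlying the Davis–Putnam procedure, is one.

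First of all, we show that ordered resolution does not tolerate even one exceptional clause. For every sufficiently large $k$, we construct an infinite class of unsatisfiable CNFs, each being a 4-CNF of primal treewidth at most $k$ plus one clause, that require ordered resolution of size $n^{\Omega(k)}$. The exponent is tight up to a constant factor, and the same CNFs have regular resolution of size $O(2^kn^2)$. We know of no earlier non-FPT lower bound in terms of the incidence treewidth for a fragment of resolution that is FPT in the primal treewidth.

Our main result concerns every connected incidence graph $G$. A width parameter cannot make each individual CNF hard, since the CNF may contain two contradictory unit clauses. We therefore follow the practice of constraint satisfaction [12, 17]: we fix the graph and let the domain grow. An *inflation* of $G$ has $q$ variables at each vertex, arbitrary constraints along the edges, and at most $m$ long clauses in place of each clause. Let $k\ge 1$ be the one-sided treewidth of $G$. We prove that, for $m=\lfloor\sqrt q\rfloor$, the worst-case size of ordered resolution is
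$$2^{(k+1+o(1))q}.$$
So the parameter of [6] is recovered exactly from the sizes of proofs. For each fixed $\varepsilon>0$, the lower bound $2^{(1-\varepsilon)(k+1)q}$ already holds with $m=O(k^2)$ and $q=O(k^2\log|V(G)|)$.

Both lower bounds have the same reason. When an assignment splits a CNF into variable-disjoint parts, a resolution keeps one unsatisfiable part and forgets the others. A long clause that meets several parts prevents this. A regular resolution can first search the clause for a true literal and choose its further order according to the outcome. An ordered resolution cannot, and we design CNFs where reading the clause early is as expensive as reading it late.

Let us now overview other related results. Ordered resolution was separated from general resolution by Goerdt [10], and exponentially by Bonet et al. [2]. These results do not address the incidence treewidth. Closest to our work is the XP lower bound of Calì, Capelli and Razgon [5, 7] for OBDDs with decomposable conjunction nodes. It concerns the representation of satisfiable CNFs and uses two long clauses. We take from it the idea of using long clauses to force a path-like traversal of a tree. Splitting a clause on an additional variable that a proof must then remember is a known device, as are selector variables; see [1, 2, 10]. The CNFs of our main result are a variant of the iteration principle [3]. Finally, one-sided treewidth is a relative of Courcelle's special treewidth [8], which has been characterized through vertex orderings in [16].

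The paper is structured as follows. Section 2 contains the preliminaries, including the upper bound. Section 3 treats one long clause, Section 4 presents the main result, and Section 5 concludes. Appendix A provides the lemma behind both lower bounds. The proofs of the two theorems are completed in Appendices B and C.

## 2 Preliminaries

### 2.1 CNFs, graphs, and ordered resolution

A CNF $\varphi$ is a set of clauses, and a clause is a set of literals of distinct variables. A 4-CNF has at most four literals per clause. We write $Var(\varphi)$ for the set of variables. Logarithms are binary unless stated otherwise.

The *primal graph* of $\varphi$ joins two variables if they occur in a common clause. The *incidence graph* $G$ has *variable vertices* and *clause vertices*, and joins each clause to its variables. For $K\subseteq V(G)$, we denote by $N(K)$ the set of vertices outside $K$ having a neighbour in $K$. For a vertex $C$, we write $N(C)=N(\{C\})$ and $N[C]=N(C)\cup\{C\}$. The graph $G^+$ is obtained from $G$ by turning $N[C]$ into a clique for every clause vertex $C$. **The notation $N$ always refers to $G$, not to $G^+$.**

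We use the standard view of regular resolution as a branching program [15].

**Definition 1 (Regular and ordered resolution).** A *regular resolution* of $\varphi$ is a DAG with one source. Each non-sink node is labelled with a variable and has two outgoing edges, labelled with its two literals. No variable is read twice on a path. Each sink is labelled with a clause of $\varphi$, and every path from the source to this sink carries the negations of all the literals of the clause. The *size* is the number of nodes.

The resolution is *ordered* if there is a linear order of $Var(\varphi)$ such that every path reads variables in increasing order. We denote by $ord(\varphi)$ the smallest size of an ordered resolution of $\varphi$, over all orders.

Every refutation produced by the Davis–Putnam procedure is ordered, however the variables are chosen for elimination.

### 2.2 One-sided treewidth and linear orders

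**Definition 2 ([6]).** A rooted tree decomposition of an incidence graph $G$ is *one-sided* if, for every clause vertex, the nodes whose bags contain it form a directed path. The smallest width of such a decomposition is the *one-sided treewidth* $otw(G)$. We write $otw(\varphi)$ for the one-sided treewidth of the incidence graph of $\varphi$.

By [6, Proposition 1], $otw(\varphi)$ is at most the incidence pathwidth of $\varphi$, and at most its primal treewidth plus one.

Let $\pi$ be a linear order of $V(G)$. For a vertex $v$, consider the subgraph of $G^+$ induced by $v$ and all later vertices. Let $K(v)=K_\pi(v)$ be the vertex set of its component containing $v$. Every vertex of $N(K(v))$ precedes $v$. The *width* of $\pi$ is $\max_v|N(K(v))|$.

If $u$ precedes $v$, then $K(v)$ is either contained in $K(u)$ or disjoint from it, and it is contained whenever $u$ has a $G^+$-neighbour in $K(v)$. Hence there is a rooted forest $F_\pi$ on $V(G)$ in which $K(v)$ consists of $v$ and its descendants. Any two vertices adjacent in $G^+$ are *comparable* in $F_\pi$, that is, one is an ancestor of the other.

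**Proposition 1.** *$otw(G)$ is the smallest width of a linear order of $V(G)$.*

**Proof.** Given $\pi$, assign to each node $v$ of $F_\pi$ the bag $\{v\}\cup N(K(v))$, and join the trees under a new root with an empty bag. Every edge of $G$ lies in the bag of its later end. The nodes whose bags contain $u$ are $u$ and the nodes on the paths from $u$ down to its later neighbours. If $u$ is a clause vertex, these neighbours are pairwise comparable, so the nodes form a directed path. We have obtained a one-sided decomposition of the same width as $\pi$.

Conversely, take a one-sided decomposition with tree $T$. Let $top(v)$ be the highest node whose bag contains $v$, and order the vertices by non-decreasing depth of $top(v)$. If $u,u'\in N[C]$ for a clause vertex $C$, then $top(u)$ and $top(u')$ lie on the path from the root to the lowest bag containing $C$. So they are comparable.

Fix $v$, let $t=top(v)$, and let $T_t$ be the subtree rooted at $t$. For every $u\in K(v)$, the node $top(u)$ is at least as deep as $t$. By comparability and the connectedness of $K(v)$ in $G^+$, all these nodes lie in $T_t$. Hence each $y\in N(K(v))$ occurs in a bag of $T_t$. As $y$ precedes $v$, the node $top(y)$ is not deeper than $t$, so $y$ is in the bag of $t$. This bag also contains $v$. Thus $|N(K(v))|$ is at most the width of the decomposition. $\blacksquare$

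The next statement is essentially the top-down construction of [6]. We include a proof because we need the resolution to be ordered and the base of the exponent to be 2.

**Proposition 2.** *If $\varphi$ is unsatisfiable and $otw(\varphi)\le k$, then $ord(\varphi)\le 2^{k+1}|Var(\varphi)|+1$.*

**Proof.** We may assume that $\varphi$ has no empty clause. Fix an order $\pi$ of width at most $k$. Let $v$ be a vertex, and let $\beta$ assign the variables that are proper ancestors of $v$ in $F_\pi$. Denote by $S(v,\beta)$ the set of clauses that have a variable in $K(v)$ and are not satisfied by $\beta$. Every variable of such a clause is in $K(v)$ or is assigned by $\beta$.

A clause with a variable in $K(v)$ either belongs to $N(K(v))$, or belongs to $K(v)$ and has all its variables in $K(v)\cup N(K(v))$. So $S(v,\beta)$ is determined by one bit per vertex of $N(K(v))$: the value of a variable, or whether a clause is satisfied. For each $v$ there are therefore at most $2^k$ such sets.

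The nodes of our DAG are the pairs $(v,S)$, where $S$ is such a set and the projections of its clauses to $K(v)$ form an unsatisfiable CNF. Different trees of $F_\pi$ give variable-disjoint parts of $\varphi$. So $(v,S(v,\emptyset))$ is a node for some root $v$, and we make it the source.

Suppose $v$ is a variable. For each literal of $v$, let $S'$ consist of the clauses of $S$ not containing it. If some $C\in S'$ has no variable in $K(v)\setminus\{v\}$, the corresponding edge goes to a sink labelled with $C$. Otherwise, the remaining variables of each clause of $S'$ lie in $K(v')$ for a single child $v'$ of $v$. This partitions $S'$ into sets $S_{v'}$ with variable-disjoint projections. One of these projections is unsatisfiable, and the edge goes to the corresponding node $(v',S_{v'})$. If $v$ is a clause vertex, we do the same with $S'=S$ and a single unlabelled edge.

By induction, every path to $(v,S)$ carries an assignment $\beta$ with $S(v,\beta)=S$, so the sinks are labelled correctly. Remove the unreachable nodes and contract the unlabelled edges. The result is ordered by $\pi$ and has at most $2^k|Var(\varphi)|$ non-sink nodes, each of out-degree two. $\blacksquare$

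## 3 Ordered resolution with one long clause

**Theorem 1.** *For all integers $q\ge1$ and $h\ge2$ there is an unsatisfiable CNF $\varphi_{q,h}$, with $O(3^hq^3)$ variables and clauses, that consists of a 4-CNF of primal treewidth at most $102q$ and one more clause, and satisfies*
$$ord(\varphi_{q,h})\ge2^{qh/2}.$$

Let $k\ge102$, $q=\lfloor k/102\rfloor$ and $h\ge\max(2,\log q)$, and let $n$ be the number of variables and clauses. Then $n=2^{O(h)}$, so the lower bound is $n^{\Omega(k)}$, while the incidence treewidth is at most $k+2$.

This is tight in two respects. Without an additional clause, Proposition 2 gives size $O(2^kn)$. Also, an $n$-vertex graph of treewidth $k$ has pathwidth $O(k\log n)$ [14], so Proposition 2 gives $n^{O(k)}$ for all unsatisfiable CNFs of incidence treewidth $k$.

For regular resolution the CNFs are easy. Read the long clause until its first true literal, and apply Proposition 2 separately to each of the at most $n$ resulting CNFs. The total size is $O(2^kn^2)$.

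### 3.1 Proof of Theorem 1: informal overview

We place blocks of $O(q)$ variables at the nodes of a ternary tree of height $h$. The long clause says that a token starts somewhere. The other clauses force the token to move forward forever in a finite linear order. Selector variables determine the permitted moves. They can also attach a *guard* to a move, that is, a variable whose value must be known in order to name the falsified clause.

Whatever the order, at some moment the mostly unread blocks form large components with $\Omega(h)$ neighbouring blocks in total. If the long clause has an unread variable in each large component, the token may still start in any of them. Then $q$ variables of every neighbouring block can serve as guards. Otherwise, some large component has had all its variables of the long clause read. Then these variables themselves can serve as guards. In both cases $\Omega(qh)$ bits must be remembered.

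### 3.2 Proof of Theorem 1: formal description

Let $T$ be the complete rooted ternary tree of height $h$, so it has $3^h$ leaves. Each node $v$ has a *block* of *main variables*, divided into sets $A_v$, $U_v$, $W_v$ of sizes $q$, $q$, $8q$. Put $A=\bigcup_vA_v$.

Fix a linear order $\prec$ of the main variables as follows. First comes $A$. Then come the sets $U_v$, children before parents. Last come the sets $W_v$, parents before children.

**Definition 3 (Rule).** Let $x$ be a main variable in the block of $v$. A *rule* for $x$ is a pair $(Y,Z)$ of disjoint sets of main variables other than $x$, taken from the blocks of $v$ and its neighbours, such that $|Z|\le1$, $|Y|+|Z|\le2$, and $x\prec y$ for all $y\in Y$.

If $Z=\emptyset$, the rule has the single clause $\neg x\vee\bigvee Y$. If $Z=\{z\}$, it has the two clauses $\neg x\vee\bigvee Y\vee z$ and $\neg x\vee\bigvee Y\vee\neg z$. We write the rule as $x\to Y$, adding *guarded by $z$* in the second case.

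**Definition 4 (The CNF $\varphi_{q,h}$).** For each main variable $x$, list its rules as $(Y_1,Z_1),\dots,(Y_J,Z_J)$. Introduce auxiliary variables $e_{x,0},\dots,e_{x,J}$ and $s_{x,1},\dots,s_{x,J}$, and the following clauses.

1. $(\neg e_{x,j-1}\vee s_{x,j}\vee e_{x,j})$ for $1\le j\le J$, the clause $(\neg e_{x,J})$, and, if $x\in A$, the clause $(e_{x,0})$.
2. $(\neg s_{x,j}\vee e_{y,0})$ for each $j$ and each $y\in Y_j$.
3. $(\neg s_{x,j}\vee E)$ for each $j$ and each clause $E$ of the $j$-th rule.

The CNF $\varphi_{q,h}$ consists of these clauses and the *long clause* $\bigvee A$.

The properties stated in Theorem 1 are verified in Appendix B.

## 4 The main result

Throughout this section, $G$ is a connected incidence graph with $n\ge2$ vertices and $k=otw(G)$. In particular, $1\le k<n$.

**Definition 5 (Inflation).** A CNF $\psi$ is a *$(q,m)$-inflation* of $G$ if its variables can be partitioned into *blocks* $V_v$, $v\in V(G)$, each of size at most $q$, so that every clause is of one of two kinds.

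- An *edge clause* has all its variables in $V_u\cup V_v$ for an edge $uv$ of $G$.
- A *long clause* is attached to a clause vertex $C$ and has all its variables in $\bigcup_{v\in N[C]}V_v$. At most $m$ long clauses are attached to each $C$.

Blocks may be empty, so a CNF is a $(1,1)$-inflation of its own incidence graph.

**Theorem 2.** *For every $0<\varepsilon<1$ there is a constant $c$, depending only on $\varepsilon$, such that the following holds for every $G$ as above.*

1. *For all $q\ge1$ and $m\ge0$, every unsatisfiable $(q,m)$-inflation $\psi$ of $G$ satisfies $ord(\psi)\le4nq\cdot2^{(k+1)(q+m)}$.*
2. *For every integer $q\ge ck^2\log n$ there is an unsatisfiable $(q,m)$-inflation $\psi$ of $G$, with $m\le\min(ck^2,\varepsilon q)$, such that $ord(\psi)\ge2^{(1-\varepsilon)(k+1)q}$.*

**Corollary 1.** *Let $S_G(q)$ be the largest value of $ord(\psi)$ over the unsatisfiable $(q,\lfloor\sqrt q\rfloor)$-inflations $\psi$ of $G$. Then*
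$$\lim_{q\to\infty}\frac{\log S_G(q)}{q}=otw(G)+1.$$
*Consequently, for a class of such graphs, $S_G(q)$ is bounded by a single polynomial in $|V(G)|\cdot2^q$ if and only if the class has bounded one-sided treewidth.*

**Proof.** Part 1 gives the upper bound on the limit and the "if" direction. For fixed $\varepsilon$ and large $q$ we have $ck^2\le\lfloor\sqrt q\rfloor$, so part 2 gives the lower bound on the limit. A polynomial bound of degree $a$ would make the limit at most $a$ for every graph of the class. $\blacksquare$

The treewidth cannot replace the one-sided treewidth in these statements.

**Example 1.** Take a variable for each node of the complete ternary tree of height $h\ge2$, a binary clause for each edge, and one clause containing all the variables. The incidence graph has treewidth 2. Its one-sided treewidth is at least $h/2$.

Indeed, in any order, Lemma 2 of Appendix B gives a variable $v$ such that at least $h/2$ earlier variables have a tree neighbour not earlier than $v$. These neighbours lie in $K(v)$. Each of these earlier variables therefore contributes its own vertex to $N(K(v))$, namely itself or the connecting binary clause.

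In the rest of this section we construct the CNF for part 2. A token walks along the edges of $G$ while a counter increases. It may also jump between two neighbours of a clause vertex, by means of a long clause. A jump does not change the block of the clause vertex, so it remains possible after that block has been read. This is why the token can explore components of $G^+$, as Proposition 1 requires.

Put
$$g=\lceil18k/\varepsilon\rceil,\qquad m=\binom g2,\qquad b=\left\lfloor\frac{q-m}{g}\right\rfloor.$$
Each block $V_v$ contains $gb$ *main variables*, divided into *classes* $M_{v,1},\dots,M_{v,g}$ of size $b$. The block of a clause vertex $C$ also contains a *switch* $s_{C,I}$ for each two-element set $I\subseteq\{1,\dots,g\}$. The long clauses attached to $C$ are
$$L_{C,I}=s_{C,I}\vee\bigvee\{x: x\in M_{v,i},\ v\in N(C),\ i\in I\}.$$

**Definition 6 (Plan).** A *plan* consists of a *start vertex* $r$ and a list of $l$ *links* $(C_j,u_j,i_j,u'_j,i'_j)$, $1\le j\le l$, where $0\le l\le k$. Here $C_j$ is a clause vertex and $u_j,u'_j\in N(C_j)$. The $2l$ indices $i_j,i'_j\in\{1,\dots,g\}$ are pairwise distinct. The classes with these indices, in all blocks, are *reserved*.

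**Definition 7 (State).** An *idle* state consists of a plan only. An *active* state consists of a plan, a *counter* in $\{0,\dots,(k+1)n-1\}$, and a *move*, which is a vertex of $G$ or a number in $\{1,\dots,k\}$. We denote the set of all states by $\Sigma$.

**Proposition 3.** *Let $d=\lceil\log(3q|\Sigma|^2)\rceil$. There is a function $f:\{0,1\}^{gb}\to\Sigma$ that takes every value on every subcube of dimension $d$.*

**Proof.** There are at most $3^q$ subcubes. So a uniformly random function fails with probability at most $3^q|\Sigma|\,e^{-2^d/|\Sigma|}\le3^q|\Sigma|\,e^{-3q|\Sigma|}<1$. $\blacksquare$

Fix such an $f$. Under an assignment, the *state of $v$* is the value of $f$ on the main variables of $V_v$, listed in a fixed order.

**Definition 8 (The CNF $\psi$).** We impose the following conditions on each vertex $v$. They refer to the plan in the state of $v$, and (V3)–(V5) apply to each of its links $j$.

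- **(V1)** If $v=r$, then $v$ is active.
- **(V2)** If the move of $v$ is a vertex, then this vertex is a neighbour of $v$. If the move is a number $j$, then $j\le l$, $v=u_j$, and the counter of $v$ is less than $jn$.
- **(V3)** If $v=C_j$, then the switch $s_{C_j,\{i_j,i'_j\}}$ is false.
- **(V4)** If a variable of $M_{v,i_j}$ is true, then $v=u_j$ and $v$ does not have move $j$.
- **(V5)** If a variable of $M_{v,i'_j}$ is true, then $v=u'_j$ and $v$ is active with counter $jn$.

We impose two conditions on each edge.

- **(E1)** Both ends have the same plan.
- **(E2)** If the move of one end is the other end, then the latter is active and has a larger counter.

Consider an edge $uv$ and an assignment to $V_u\cup V_v$ that violates a condition of $u$, of $v$, or of $uv$. For each such pair, $\psi$ contains the clause over *all* the variables of $V_u\cup V_v$ falsified by this assignment. In addition, $\psi$ contains all the clauses $L_{C,I}$.

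**Proof sketch of Theorem 2.** Part 1 follows from Proposition 2. For part 2, an order of the variables induces an order of the vertices, according to when their blocks become almost completely read. Proposition 1 gives a vertex $r$ with $|N(K(r))|\ge k$. Just before the block of $r$ becomes almost completely read, the unread variables can still send the token from $r$ into any of $k$ vertices of $N(K(r))$. The resolution must therefore remember nearly all the variables of $k+1$ blocks. The complete proof is in Appendix C. $\blacksquare$

## 5 Conclusion

We have shown that the one-sided treewidth determines the worst-case exponent of ordered resolution over the inflations of every connected incidence graph. We have also shown that the tolerance of regular resolution to a few exceptional clauses, established in [6], is lost under a fixed order already for one clause.

Two questions remain. First, our lower bound for arbitrary graphs needs $q\ge ck^2\log n$. Does a bound of $2^{\Omega(kq)}$ hold for $(q,q)$-inflations of every graph as soon as $q$ exceeds an absolute constant? Second, consider CNFs of incidence treewidth $k$ whose clauses have at most $w$ literals. Their primal treewidth is $O(kw)$ [11], so they have ordered resolution of size $2^{O(kw)}n$. Cai and Li [4] achieve $w^{O(k)}n$ for regular resolution. Is the dependence $2^{O(kw)}$ optimal for ordered resolution?

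## Appendix A. A lower bound from critical assignments

An assignment to all the variables of a CNF is *$z$-critical* if the variable $z$ occurs in every clause that the assignment falsifies.

**Lemma 1.** *Let $R$ be an ordered resolution, let $P$ be a prefix of its order, and let $D\subseteq P$. Suppose that each assignment $\alpha$ to $D$ extends to an assignment $\beta_\alpha$ to $P$ which, for every $z\in D$, has a $z$-critical extension. Then $R$ has at least $2^{|D|}$ nodes.*

**Proof.** Follow $\beta_\alpha$ from the source to the first node $t_\alpha$ that is a sink or is labelled with a variable outside $P$. We claim that these nodes are distinct.

Suppose that $t_\alpha=t_{\alpha'}$, where $\alpha$ and $\alpha'$ differ on $z$. Continue from $t_\alpha$ according to a $z$-critical extension of $\beta_\alpha$. The resulting path $Q$ reads no variable of $P$. It ends at a sink whose clause contains a literal of $z$ falsified by $\alpha$. The path of $\beta_{\alpha'}$ followed by $Q$ ends at the same sink but does not carry the negation of this literal, a contradiction. $\blacksquare$

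## Appendix B. Proof of Theorem 1

The following lemma adapts the classical three-subtree argument for the pathwidth of trees.

**Lemma 2.** *Delete the nodes of the complete ternary tree of height $h\ge2$ one at a time. Call a connected set of undeleted nodes* large *if it has at least $h$ nodes. At some moment, at least $h/2$ deleted nodes have a neighbour in a large component.*

**Proof.** Put $h_0=\lceil\log_3h\rceil\le h/2$. A subtree of height $h_0$ has at least $h$ nodes. We prove the following by induction on $j\ge1$: every full subtree $T'$ of height $h_0+j$ has a moment at which $j$ of its deleted nodes are adjacent to large sets within $T'$. The lemma is the case $j=h-h_0$.

For $j=1$, take the moment just after the first deletion in $T'$. One of the three subtrees below the root is intact. The component containing it is large and is adjacent to the deleted node.

For $j>1$, name these three subtrees $T_1,T_2,T_3$ in the order of the moments given by induction, and take the moment of $T_2$. Then $T_1$ already has a deleted node and $T_3$ still has a large set. Walk from that set towards that node. The first deleted node on the way is outside $T_2$ and is adjacent to a large set. Together with the $j-1$ nodes in $T_2$, this gives $j$ nodes. $\blacksquare$

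**Proof of Theorem 1.**

*Size and treewidth.* There are $O(3^hq)$ main variables, each with $O(q^2)$ rules. All clauses but the long one have at most four literals.

To decompose their primal graph, let the bag $B_v$ contain $y$ and $e_{y,0}$ for every main variable $y$ in the blocks of $v$ and its neighbours. Then $|B_v|\le100q$. For each $x$ in the block of $v$, attach to $B_v$ a path with bags $B_v\cup\{e_{x,j-1},s_{x,j},e_{x,j}\}$, $j=1,\dots,J$. This is a tree decomposition of width at most $100q+2$.

*Unsatisfiability.* Under a satisfying assignment, some $x\in A$ has $x=e_{x,0}=1$. Take the $\prec$-last main variable $x$ with this property. By the clauses of item 1, some $s_{x,j}$ is true. By item 3, some $y\in Y_j$ is true, and by item 2 so is $e_{y,0}$. As $x\prec y$, this is a contradiction.

*The prefix and the guards.* Consider an ordered resolution of $\varphi_{q,h}$. Go through its order, and delete a node $v$ of $T$ as soon as $q$ variables of $U_v\cup W_v$ have appeared. Let $P$ be the prefix at the moment given by Lemma 2. We choose a family $\mathcal H$ of large components, a variable $a_H\in\bigcup_{v\in H}A_v$ for each $H\in\mathcal H$, and *guards* for the nodes of these components.

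- **Case 1: every large component $H$ has a variable of $\bigcup_{v\in H}A_v$ outside $P$.** Let $a_H$ be such a variable, and let $\mathcal H$ consist of all the large components. For each deleted node $y$ adjacent to a large component, take $q$ variables of $(U_y\cup W_y)\cap P$. Make them guards of one neighbour of $y$ lying in a large component.
- **Case 2: some large component $H$ has $\bigcup_{v\in H}A_v\subseteq P$.** Put $\mathcal H=\{H\}$ and choose $a_H$ arbitrarily. The guards of $v\in H$ are the variables of $A_v\setminus\{a_H\}$.

Let $D\subseteq P$ be the set of all guards. In Case 1, $|D|\ge qh/2$. In Case 2, $|D|\ge qh-1\ge qh/2$. In both cases a node has at most $4q$ guards.

*Selecting rules.* Let $v\in H\in\mathcal H$. The *tasks* of $v$ are its guards and its children in $H$, listed in any order. Their number $\ell$ is at most $4q+3$. Since $v$ is undeleted, we can choose $u_v\in U_v\setminus P$ and $w_{v,0}\prec\dots\prec w_{v,\ell}$ in $W_v\setminus P$. Select the following rules.

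- $x\to\{u_v\}$ for each $x\in A_v$.
- $u_v\to\{u_p\}$ if $v$ has its parent $p$ in $H$, and $u_v\to\{w_{v,0}\}$ if $v$ is the highest node of $H$.
- $w_{v,i-1}\to\{w_{v,i}\}$ guarded by $z$, if the $i$-th task is a guard $z$.
- $w_{v,i-1}\to\{w_{v,i},w_{v',0}\}$, if the $i$-th task is a child $v'$.
- $w_{v,\ell}\to\emptyset$.

For every remaining $x\in A$, select $x\to\emptyset$.

If the $j$-th rule of $x$ is selected, set $s_{x,j}$ and $e_{x,0},\dots,e_{x,j-1}$ to 1. Set all other auxiliary variables to 0. A rule has been selected for every variable of $A$, and for every variable in the set $Y$ of a selected rule. Hence the clauses of items 1 and 2 are satisfied. What remains of $\varphi_{q,h}$ is the long clause and the clauses of the selected rules.

*Critical assignments.* Let $\alpha$ assign $D$, and let $z\in D$ be a guard of a node of $H\in\mathcal H$. The selected rules arrange the variables $w_{v,i}$, $v\in H$, into a rooted tree. Its root is $w_{v^*,0}$, where $v^*$ is the highest node of $H$. Let $Q$ be the path in this tree from the root to the variable whose rule is guarded by $z$.

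Assign the auxiliary variables as above and $D$ according to $\alpha$. Set to 1 the variable $a_H$, all $u_v$ with $v\in H$, and all variables of $Q$. Set the other main variables to 0.

The long clause is satisfied by $a_H$. Every true variable of $A$ lies in a block of $H$, so its rule is satisfied. The rules of the variables $u_v$ are satisfied too, and the guards of Case 1 have no selected rules. The only violated rule is that of the last variable of $Q$, and both its clauses contain $z$. So the assignment is $z$-critical.

Its restriction to $P$ does not depend on $z$. Indeed, the variables $u_v$ and $w_{v,i}$ are outside $P$. In Case 1 so are the variables $a_H$, while in Case 2 there is only one choice of $H$. Lemma 1 now gives size at least $2^{qh/2}$. $\blacksquare$

## Appendix C. Proof of Theorem 2

### C.1 The upper bound

Take a one-sided decomposition of $G$ of width $k$. In each bag, replace every vertex by its block and the long clauses attached to it. For each edge clause over $V_u\cup V_v$, take a node whose bag contained $u$ and $v$. Give it a new leaf child whose bag consists of this clause and $V_u\cup V_v$.

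Each long clause occupies the directed path of its clause vertex, and each edge clause occupies one node. Hence the inflation has one-sided treewidth at most $(k+1)(q+m)$. It has at most $nq$ variables, so part 1 follows from Proposition 2.

### C.2 The parameters and unsatisfiability

From now on, $\psi$ is the CNF of Definition 8. We have
$$|\Sigma|\le n\,(n^3g^2+1)^k\,\bigl(1+(k+1)n(n+k)\bigr).$$
Thus $d=O(k\log(nq))$ and $m\log(nq)+g+gd=O(k^2\log(nq))$, with constants depending only on $\varepsilon$.

Write $q=\lambda k^2\log n$, where $\lambda\ge c$. Since $k<n$, we have $k^2\log(nq)/q\le(4+\log\lambda)/\lambda$. So, for sufficiently large $c$, we have $m\le ck^2$ and
$$m\log(nq)+g+gd\le\varepsilon q/3.\tag{1}$$
In particular, $m\le\varepsilon q$ and $g(b-d)\ge q-m-g-gd\ge(1-\varepsilon/3)q$, so $b>d$. Also $4k+2\le6k\le\varepsilon g/3$. Therefore
$$(g-4k-2)(b-d)\ge(1-\varepsilon/3)^2q\ge(1-\varepsilon)q.\tag{2}$$
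Each block has at most $gb+m\le q$ variables, so $\psi$ is a $(q,m)$-inflation of $G$.

**Lemma 3.** *$\psi$ is unsatisfiable.*

**Proof.** Every vertex is incident with an edge, so a satisfying assignment meets all the conditions of Definition 8. By (E1) and connectedness, all vertices have the same plan. By (V1), some vertex is active. Take an active vertex $v$ with the largest counter.

By (V2) and (E2), the move of $v$ is not a vertex. So it is a number $j$, $v=u_j$, and the counter of $v$ is less than $jn$. Consider $L_{C_j,\{i_j,i'_j\}}$. Its switch is false by (V3), and its variables of index $i_j$ are false by (V4). Hence a variable of index $i'_j$ is true. By (V5), $u'_j$ is active with counter $jn$, contradicting the choice of $v$. $\blacksquare$

### C.3 Choosing the prefix and the plan

Fix an ordered resolution of $\psi$. Given a prefix of its order, call a class *open* if at least $d$ of its variables are outside the prefix. Call a vertex *alive* if it has at least $2k+1$ open classes.

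Initially all vertices are alive, and eventually none is. Extending the prefix by one variable closes at most one class. So the vertices cease to be alive one at a time, and we let $\pi$ be the order in which they do so.

By Proposition 1, there is a vertex $r$ such that $K=K_\pi(r)$ satisfies $|N(K)|\ge k$. Let $P$ be the longest prefix at which $r$ is alive. From now on, "open" and "alive" refer to $P$. All vertices of $K$ are alive, and each vertex of $\{r\}\cup N(K)$ has at most $2k+1$ open classes.

**Lemma 4.** *There are distinct components $H_0,\dots,H_l$ of $G[K]$, with $l\le k$ and $r\in H_0$, such that:*

1. *$|N(H_0\cup\dots\cup H_l)|\ge k$;*
2. *for each $1\le j\le l$, some clause vertex $C_j$ has neighbours $u_j\in H_0\cup\dots\cup H_{j-1}$ and $u'_j\in H_j$.*

**Proof.** The neighbourhood of a union of components of $G[K]$ is the union of their neighbourhoods, and it is contained in $N(K)$. Start with the component $H_0$ containing $r$. Suppose that $U=H_0\cup\dots\cup H_{j-1}$ has $|N(U)|<k$. Let $W$ be the union of all the components $H$ with $N(H)\subseteq N(U)$. Then $U\subseteq W$, $N(W)=N(U)$, and $W\ne K$.

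As $K$ is connected in $G^+$, some edge of $G^+$ joins $W$ to $K\setminus W$. Its ends lie in different components of $G[K]$. Hence they are two neighbours of a clause vertex $C_j\notin K$. Since $C_j\in N(W)=N(U)$, it has a neighbour $u_j\in U$.

Let $u'_j$ be the end outside $W$, and let $H_j$ be its component. Then $N(H_j)\not\subseteq N(U)$. So each step enlarges $N(U)$, and at most $k$ steps are needed. $\blacksquare$

Choose pairwise distinct indices $i_j,i'_j$ so that the classes $M_{u_j,i_j}$ and $M_{u'_j,i'_j}$ are open. This can be done greedily, because at most $2k$ indices are needed and the vertices involved are alive. With the start vertex $r$, we obtain a plan $\sigma$. For each link, choose *link variables*
$$p_j\in M_{u_j,i_j}\setminus P,\qquad p'_j\in M_{u'_j,i'_j}\setminus P.$$

In each block, choose $d$ *control variables* within one non-reserved class. For $v\in K$, choose them outside $P$. This is possible because $v$ has at least $2k+1$ open classes and at most $2k$ reserved ones.

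By Proposition 3, whatever the values of the other main variables of a block, its control variables can produce any desired state. We always use the lexicographically first values that do so.

Let $Y$ consist of $r$ and $k$ vertices of $N(H_0\cup\dots\cup H_l)$. Each $y\in Y$ has at least $g-4k-2$ classes that are not open, are not reserved, and contain no control variables. Let $D$ consist of the variables of $P$ in all these classes. By (2),
$$|D|\ge(k+1)(g-4k-2)(b-d)\ge(1-\varepsilon)(k+1)q.\tag{3}$$

### C.4 The critical assignments

**Lemma 5.** *For each assignment $\alpha$ to $D$ and each $y\in Y$ there is an extension $\gamma_{\alpha,y}$ of $\alpha$ that is $z$-critical for every $z\in V_y$. Its restriction to $P$ does not depend on $y$.*

**Proof.** We first prescribe the states, all with plan $\sigma$. If $y=r$, all vertices are idle.

Otherwise, $y$ has a neighbour $x$ in some $H_j$. Following the links backwards from this component, we obtain indices $0=j_0<j_1<\dots<j_t$ such that $x\in H_{j_t}$ and $u_{j_{a+1}}\in H_{j_a}$ for $0\le a<t$. In each $H_{j_a}$, take a simple path from its *entry* to its *exit*. The entry is $r$ if $a=0$ and $u'_{j_a}$ otherwise. The exit is $x$ if $a=t$ and $u_{j_{a+1}}$ otherwise.

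The vertices of this path are active, with counters $j_an,\,j_an+1,\dots$, all less than $(j_a+1)n$. The move of each is its successor on the path. At the exit, the move is the number $j_{a+1}$ if $a<t$, and the vertex $y$ if $a=t$. All other vertices are idle. We call the links $j_1,\dots,j_t$ *used*. For $y=r$, no link is used.

Define $\gamma_{\alpha,y}$ as follows.

- Assign $D$ according to $\alpha$.
- Set the switches $s_{C_j,\{i_j,i'_j\}}$, $1\le j\le l$, to 0, and all other switches to 1.
- Set $(p_j,p'_j)=(0,1)$ if link $j$ is used, and $(p_j,p'_j)=(1,0)$ otherwise.
- Set all remaining non-control variables to 0.
- Set the control variables so as to produce the prescribed states.

Every long clause is satisfied by its switch or by a link variable. Conditions (V2), (V3) and (E1) hold by construction. The only true variables in reserved classes are link variables. If $p_j$ is true, then link $j$ is unused, so $u_j$ does not have move $j$. If $p'_j$ is true, then $u'_j$ is an entry with counter $jn$. Hence (V4) and (V5) hold.

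If $y=r$, the only violated condition is (V1) at $r$. If $y\ne r$, it is (E2) on the edge $xy$, as $y\notin K$ is idle. In both cases, each falsified clause belongs to an edge incident with $y$, and so contains all the variables of $V_y$.

Finally, we examine the dependence on $y$. A vertex outside $K$ is always idle and its block has no link variables, so its whole block is assigned independently of $y$. In the blocks of $K$, only link and control variables can depend on $y$, and these are outside $P$. $\blacksquare$

**Proof of Theorem 2.** Part 1 was proved in Section C.1. For part 2, Section C.2 shows that $\psi$ is an unsatisfiable inflation with the required parameters. Let $\beta_\alpha$ be the common restriction to $P$ of the assignments $\gamma_{\alpha,y}$. Each $z\in D$ lies in $V_y$ for some $y\in Y$, so Lemma 5 provides the premise of Lemma 1. By (3), the resolution has at least $2^{(1-\varepsilon)(k+1)q}$ nodes. $\blacksquare$

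**Remark.** The same CNF $\psi$ has a regular resolution of size $2^{O(\tau q)}$, where $\tau$ is the ordinary treewidth of $G$. Give each variable weight 1 and each clause $C$ weight $\max(1,\log|C|)$. By [4, Theorem 2], an incidence tree decomposition whose bags have weight at most $w$ yields a regular resolution of size $(|Var(\psi)|+|\psi|)\cdot2^{O(w)}$. Apply the construction of Section C.1 to an optimal tree decomposition of $G$. By (1), it gives $w=O(\tau q)$, and $\psi$ has $2^{O(q)}$ variables and clauses.
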